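# The Sharp Capacity of a Linear Masked Diffusion Model for Perfect Retrieval in Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion language model with a one-layer denoiser can complete its training sequences from partial observations. For binary sequences of length $L$, a replica analysis of the trained weights indicates that order $L/\log L$ sequences are completed without error. We determine how far this number can be raised by any choice of the weights.

We consider $M$ independent uniform sequences over a vocabulary of size $V\ge2$, with $\log V/\log L\to\gamma<\infty$. Tokens are masked independently with a fixed probability $t\in(0,1)$. They are then filled in random order, in any number of steps and without remasking. We prove that the best probability of perfect retrieval, over all real time-independent weights, is $\min(1,M_c/M)+o(1)$ with high probability, where
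$$M_c=\frac{(1-t)\,L\,V(V-1)}{2\,\Psi(t,\gamma)^2\log L}.$$
The function $\Psi$ is explicit and has three regimes. For binary data, $M_c=(1-t)L/(2t\log L)$.

A Hebbian rule with a sparse correction attains this capacity. The converse places no condition on the norm, symmetry or precision of the weights.

## 1. Introduction

Masked diffusion language models (MDLMs) generate a sequence by filling in hidden tokens, with the number of steps chosen at sampling time (Austin et al., 2021; Sahoo et al., 2024). Given part of a training sequence they may return the rest, which makes diffusion models of text a form of associative memory (Pham et al., 2026). The strongest version of this behavior is verbatim reproduction. It is natural to ask how many sequences an architecture can reproduce without a single wrong token.

Elgorni and Lucibello (2026) introduced a tractable setting for this question, the linear score model (LSM). They describe its trained weights on random binary patterns with the replica method, and conclude that perfect retrieval requires a sublinear number of patterns. Their quantitative bound, $M\lesssim L/\log L$, is a sufficient condition for one learning rule. It leaves open whether other weights do better, what the best constant is, and how the answer depends on the vocabulary.

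Classical results point in both directions. The Hebbian Hopfield model has error-free capacity of order $L/\log L$ (McEliece et al., 1987). Optimizing the couplings removes the logarithm and gives $2L$ fixed points (Cover, 1965; Gardner, 1988), with extensions to Potts neurons (Nadal and Rau, 1991). For noisy cues, the overlap after one update has been computed and optimized with replicas at linear load (Kepler and Abbott, 1988; Wong and Sherrington, 1990; Erichsen and Theumann, 1999). These last works concern the fraction of correct outputs, whereas we need all outputs to be correct together.

The closest rigorous result is due to Barnfield et al. (2026). They prove that a $d\times d$ linear memory can store $n$ Gaussian key–value pairs up to the sharp threshold $d^2=2n\log n$. Giorlandino et al. (2026) obtain this threshold for a decoupled model and extend it to low-rank weights. In both works the queries are known at training time, so the weights can be fitted to every constraint.

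Here the mask is drawn after training. Interference between patterns can be partly corrected by learning, but noise from the mask cannot, and the two compete. A converse must also exclude weights that correlate the errors of different positions, or that avoid Gaussian tails by using widely separated scales. We show that neither strategy helps.

The remaining sections proceed as follows.

- Section 2 defines the model and the retrieval experiment.
- Section 3 states the capacity theorem and describes its three regimes.
- Section 4 constructs weights that attain the capacity.
- Section 5 proves that no weights exceed it. The supporting estimates are proved in the appendices.

## 2. The Linear Score Model

### 2.1 Preliminaries

The training patterns $\xi^1,\dots,\xi^M$ are independent and uniform on $[V]^L$. On a partially masked input $x$, the LSM assigns to token $a$ at position $i$ the logit
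$$h_{ia}(x)=b_i^a+\sum_{j}W_{ij}^{a,x_j},\qquad x_j\in[V]\cup\{\texttt{mask}\},\tag{1}$$
and samples from the softmax of these logits. The real parameters $(W,b)$ may depend on the training set in any way. Subtracting $W_{ij}^{a,\texttt{mask}}$ from every $W_{ij}^{a,\cdot}$ and adding it to $b_i^a$ leaves the logits unchanged. We may therefore set the mask weights to zero.

A positive temperature can be absorbed in $(W,b)$. Greedy decoding with uniform tie-breaking is the limit in which $(W,b)$ is multiplied by a large constant.

### 2.2 Random-Order Retrieval

Fix $t\in(0,1)$ and write $p=1-t$. Give the positions independent uniform times $U_j\in[0,1]$. The cue consists of the tokens of a training pattern with $U_j<p$. The other positions are filled in increasing order of $U_i$ and are never revised.

A **schedule** is a nondecreasing function $\theta$ on $[p,1]$ with $p\le\theta(u)\le u$. It may depend on $L$ but not on the data. Position $i$ is sampled from Eq. (1), with the tokens satisfying $U_j<\theta(U_i)$ visible. One-step retrieval is $\theta\equiv p$, and step-by-step retrieval is $\theta(u)=u$. Staircase functions give every intermediate number of steps.

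For a given training set, $P_{\rm mem}(W,b)$ is the probability that a uniformly chosen training pattern is reproduced exactly.

### 2.3 Notation

Logarithms are natural, $\Lambda=\sqrt{2\log L}$, and $\operatorname{avg}$ is a uniform average. We write $u_\pm=\max(\pm u,0)$. An event has *high* probability if it fails with probability $o(1)$, and *overwhelming* probability if it fails with probability $L^{-\omega(1)}$. A quantity is *negligible* if it is $o(\log^{-k}L)$ for every fixed $k$. All bounds are uniform in the weights and the indices.

We use the inequalities of Bernstein, Hoeffding and McDiarmid, and symmetrization, in their standard forms (Boucheron et al., 2013).

Let $k(v,v')=V\,\mathbb I(v=v')-1$. For uniform $v$,
$$\mathbb E\,k(v,v')=0,\qquad \mathbb E\,k(v,v')k(v,v'')=k(v',v'').$$
For a set of $n$ patterns we define
$$Z=\sqrt{\frac{L(V-1)n}{V}},\qquad \kappa=\sqrt{\frac{LV(V-1)}{n}}=\frac{L(V-1)}{Z}=\frac{VZ}{n}.\tag{2}$$
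Thus $\kappa$ is the Hebbian signal-to-noise ratio, and $V/Z=O(\kappa/L)$.

## 3. Capacity for Perfect Retrieval

### 3.1 Main Result

Define
$$\Psi(t,\gamma)=\max\Big\{\sqrt p\,x+\sqrt t\,(y+z):\ x,y,z\ge0,\ \ x^2\le\gamma,\ \ z^2\le1,\ \ x^2+y^2+z^2\le1+\gamma\Big\}\tag{3}$$
and
$$M_c=\frac{p\,L\,V(V-1)}{2\,\Psi(t,\gamma)^2\log L}.\tag{4}$$
In the notation of Eq. (2), $n=M_c$ corresponds to $\sqrt p\,\kappa=\Psi\Lambda$.

**Theorem 1.** *Fix $t\in(0,1)$, let $V=V(L)\ge2$ satisfy $\log V/\log L\to\gamma\in[0,\infty)$, and take any schedule. If $M/M_c\to\bar\alpha\in[0,\infty]$, then*
$$\sup_{W,b}P_{\rm mem}(W,b)\longrightarrow\min(1,1/\bar\alpha)$$
*in probability over the training set. The same holds for greedy decoding.*

For binary data the capacity is
$$M_c=\frac{1-t}{2t}\,\frac{L}{\log L}.$$
No learning rule can therefore improve the order of the sufficient condition of Elgorni and Lucibello (2026). At any linear load $M=\alpha L$, the best probability of perfect retrieval tends to zero. Above capacity, it is asymptotically optimal to store about $M_c$ patterns and ignore the others.

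### 3.2 Three Regimes

The maximum in Eq. (3) is
$$\Psi(t,\gamma)=\begin{cases}\sqrt{(1-t)\gamma}+\sqrt{2t}, & \gamma\le\frac{1-t}{2t},\\[2pt] \sqrt{(1+t)(1+\gamma)}, & \frac{1-t}{2t}\le\gamma\le\frac1t,\\[2pt] \sqrt\gamma+\sqrt t, & \gamma\ge\frac1t.\end{cases}\tag{5}$$
Indeed, the Karush–Kuhn–Tucker conditions hold in the three cases at
$$\Big(\sqrt\gamma,\tfrac1{\sqrt2},\tfrac1{\sqrt2}\Big),\qquad \sqrt{\tfrac{1+\gamma}{1+t}}\,\big(\sqrt p,\sqrt t,\sqrt t\big),\qquad \big(\sqrt{p\gamma},\sqrt{t\gamma},1\big).$$

The variables measure three fluctuations, in units of $\Lambda$ standard deviations. The variable $x$ is the crosstalk that other patterns produce in favor of a wrong token. Learning can cap it at $\sqrt\gamma$. The variable $y$ is the mask noise in favor of that token, and $z$ is the mask noise against the correct one. There are about $LV$ wrong tokens but only $L$ correct ones, which gives the last two constraints in Eq. (3).

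The stored information per weight, $M_cL\log V/(LV)^2$, converges to $p\gamma/(2\Psi^2)$. It stays positive exactly when $\gamma>0$, that is, when the vocabulary grows as a power of the length.

## 4. Retrieval with Repaired Hebbian Weights

We first prove the lower bound in Theorem 1. We use Hebbian weights on most inputs and reserve a few inputs to correct outliers. This reserve-and-repair device appears in Barnfield et al. (2026). Here it is used to clip individual logits, and we must control the mask noise that remains.

### 4.1 The Weights

Assume $0<\bar\alpha<1$ and take $n=M$ in Eq. (2). Then $\lim\kappa/\Lambda>\Psi/\sqrt p$. Fix a small $\eta>0$ and an output position $i$. Split the other positions into $J_1$ and $J_2$, with $|J_2|=\lceil L/\log L\rceil$.

The crosstalk on pattern $\nu$ in favor of token $a$ is
$$g_a^\nu=\frac1Z\sum_{j\in J_1}\ \sum_{\mu\ne\nu:\ \xi_i^\mu=a}k(\xi_j^\mu,\xi_j^\nu).$$
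We define corrections
$$e_a^\nu=\begin{cases}-\big(g_a^\nu-(\sqrt\gamma+\eta)\Lambda\big)_+,&a\ne\xi_i^\nu,\\ \big(-g_a^\nu-\eta\Lambda\big)_+,&a=\xi_i^\nu,\end{cases}$$
and take zero biases together with
$$W_{ij}^{av}=\frac1Z\sum_{\mu:\ \xi_i^\mu=a}k(\xi_j^\mu,v)\quad(j\in J_1),\qquad W_{ij}^{av}=\frac{\sum_\mu e_a^\mu\,k(\xi_j^\mu,v)}{|J_2|(V-1)}\quad(j\in J_2).\tag{6}$$

Bernstein's inequality gives the following tail bound. Suppose a sum of independent centered terms, each of size $O(\kappa/L)$, has variance at most $s+o(1)$. Then, for fixed $r,s>0$,
$$\mathbb P(\text{sum}>r\Lambda)\le L^{-r^2/s+o(1)}.\tag{7}$$
Appendix A uses this to show that the corrections are sparse. With overwhelming probability,
$$\max_\mu|e_a^\mu|\le\log L,\qquad \#\{\mu:e_a^\mu\ne0\}\le 2L^{1-\eta^2/2}V.\tag{8}$$

### 4.2 Accuracy

It suffices to bound the probability of a wrong prediction when all visible tokens are correct. Fix a pattern $\nu$ and a masked position $i$. Write $c=\xi_i^\nu$, $\theta=\theta(U_i)$ and $s_j=\mathbb I(U_j<\theta)$.

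With overwhelming probability, each token occurs $(1+o(1))M/V$ times in column $i$, and the visible fractions of $J_1$ and $J_2$ are $\theta+O(L^{-1/3})$.

The corrections do not depend on the columns in $J_2$. Condition on the other columns, on $\xi^\nu$ and on $U$. The terms with $\mu\ne\nu$ and $j\in J_2$ then contribute independent centered variables to the logit. By Eq. (8), each is $O(\log^2L/L)$ and their total variance is $L^{-\eta^2/2+o(1)}$ at most. Their sum is $o(1)$ with overwhelming probability. Hence
$$h_{ia}=\theta\kappa\,\mathbb I(a=c)+\theta(g_a^\nu+e_a^\nu)+n_a+o(1),$$
where the mask noise is
$$n_a=\frac1Z\sum_{j\in J_1}(s_j-\theta)\sum_{\mu\ne\nu:\ \xi_i^\mu=a}k(\xi_j^\mu,\xi_j^\nu).$$

Now condition only on column $i$, on $\xi^\nu$ and on $U$. For $a\ne c$, the vector $(g_a^\nu,n_a,n_c)$ is a sum of independent centered terms with covariance $\operatorname{diag}(1,\theta(1-\theta),\theta(1-\theta))+o(1)$. Set
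$$(x_a,y_a,z)=\frac1\Lambda\Big(g_a^\nu,\ \sqrt{\tfrac pt}\,\frac{n_a}\theta,\ -\sqrt{\tfrac pt}\,\frac{n_c}\theta\Big).$$
Since $(1-\theta)/\theta\le t/p$, Eq. (7) applies with $s=1$ to each unit projection of $\Lambda(x_a,y_a,z)$. A finite net of the unit sphere gives
$$\mathbb P\Big(\|(x_a,y_a,z)\|>(1+\eta)\sqrt{1+\gamma}\Big)=o\Big(\frac1{LV}\Big),\qquad \mathbb P(z>1+\eta)=o\Big(\frac1L\Big).$$
With high probability none of these events occurs for any $i$ or $a$. The definition of the corrections and Eq. (3) then give
$$\frac{h_{ic}-h_{ia}}{\theta\Lambda}\ \ge\ \frac\kappa\Lambda-2\eta-\min(x_a,\sqrt\gamma)-\sqrt{\tfrac tp}\,(y_a+z)-o(1)\ \ge\ \frac\kappa\Lambda-2\eta-\frac{(1+\eta)\Psi}{\sqrt p}-o(1).$$
This is positive for small $\eta$. Thus $\mathbb E P_{\rm mem}\to1$ for greedy decoding, and rescaling the weights gives the same result for softmax sampling.

If $\bar\alpha=0$, add independent dummy patterns until there are $\lfloor M_c/2\rfloor$. If $\bar\alpha\ge1$, store only the first $\lfloor(1-\varepsilon)M_c\rfloor$ patterns and let $\varepsilon\to0$. This proves the lower bound.

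## 5. Retrieval with Arbitrary Weights

The upper bound follows from the next statement.

**Proposition 2.** *Under the assumptions on $t$, $V$ and the schedule in Theorem 1, fix $\varepsilon,\delta\in(0,1)$. Suppose that $m=\lceil(1+\varepsilon)M_c\rceil\le M=O(M_c)$. With high probability, no parameters $(W,b)$ retrieve $m$ of the training patterns with probability at least $\delta$ each.*

The proposition gives $\sup P_{\rm mem}\le m/M+\delta$, which settles $1<\bar\alpha<\infty$. For $\bar\alpha=\infty$, split the patterns into groups with sizes between $kM_c$ and $3kM_c$, apply this bound in expectation to each group, and let $k\to\infty$. Greedy decoding is covered as a limit of softmax sampling.

To prove the proposition, suppose that $(W,b)$ and a set $\mathcal S$ of $m$ patterns violate it. We will define a mean margin and compute it in two ways. Averaged over $\mathcal S$, it is fixed by the overlap of the weights with Hebbian directions. Successful retrieval forces it to exceed that value by a constant factor.

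### 5.1 Parameters

From now on $n=m$ in Eq. (2). Let $(x,y,z)$ be a maximizer of Eq. (3) multiplied by $(1+\varepsilon)^{-1/4}$. Then
$$\kappa':=\Lambda\Big(x+\sqrt{t/p}\,(y+z)\Big)\ge(1+\varepsilon)^{1/4}\kappa.\tag{9}$$
Fix $\zeta\in(0,0.01)$ such that
$$z^2<1-2\zeta,\qquad x^2+y^2+z^2<1+\gamma-2\zeta,\qquad x^2<\gamma-2\zeta\ \text{ if }\gamma>0.\tag{10}$$
If $\gamma=0$, then $x=0$. Let $I$ be the first $\lfloor L^{1-\zeta}\rfloor$ positions, called *rows*, and let $J$ be the rest. Set
$$\beta=L^{-1/10},\qquad B=\log^3L,\qquad q=e^{-\sqrt{\log L}}.$$
Note that $q$ is negligible, while $1/q=L^{o(1)}$.

An *array* is a real function on $J\times[V]$. Products and absolute values of arrays are entrywise. We write
$$\bar r(j)=\operatorname*{avg}_v r(j,v),\qquad r[\xi]=\sum_{j\in J}\big(r(j,\xi_j)-\bar r(j)\big),$$
$$\langle r,r'\rangle=\sum_{j\in J}\operatorname*{avg}_v r(j,v)r'(j,v),\qquad \langle r,r'\rangle_\xi=\sum_{j\in J}r(j,\xi_j)r'(j,\xi_j)=\langle r,r'\rangle+(rr')[\xi].$$
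For uniform $\xi$, the variance of $r[\xi]$ is at most $\|r\|^2=\langle r,r\rangle$.

### 5.2 Normalizing the Weights

Fix a row $i\in I$, whose index we often suppress, and let $w_a(j,v)=W_{ij}^{av}$. Retrieval probabilities are continuous in the weights. After replacing $\delta$ by $\delta/2$, we may assume that no difference $w_c-w_a$ with $c\ne a$ has a zero entry.

For such an array $w$, let $N(w)$ be the unique $\rho>0$ satisfying
$$\sum_{j\in J}\operatorname*{avg}_v\min\big(w(j,v)^2/\rho^2,\ \beta^2\big)=1.\tag{11}$$
It exists because $|J|\beta^2>1$. Put $N(0)=0$.

There is a reference token $o$ such that the set $\mathcal P_i$ of pairs $c\ne a$ with
$$N(w_c-w_a)\ge\max\big(N(w_c-w_o),\,N(w_a-w_o)\big)\tag{12}$$
contains at least a third of all ordered pairs. To see this, choose $o$ and $(c,a)$ at random. Eq. (12) holds if $o\in\{c,a\}$. Otherwise the three tokens are exchangeable, so it holds with probability at least $1/3$.

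Subtract $w_o$ from every $w_a$, which leaves the softmax unchanged. Put $\rho_a=N(w_a)$ and decompose
$$w_a=\rho_ar_a+w_a^\sharp,$$
where $w_a^\sharp$ consists of the entries exceeding $\beta\rho_a$ in absolute value, and $r_o=0$. By Eq. (11),
$$\|r_a\|\le1,\qquad |r_a|\le\beta,\qquad |\operatorname{supp}w_a^\sharp|\le V\beta^{-2}.\tag{13}$$
For $c\ne a$ define
$$\omega_{ca}=\frac{\rho_c}{\rho_c+\rho_a},\qquad r_{ca}=\omega_{ca}r_c-\omega_{ac}r_a,\qquad R_{ic}=\operatorname*{avg}_{a\ne c}r_{ca}.$$
These arrays also have norm at most $1$ and entries at most $\beta$ in absolute value. Moreover $r_{ac}=-r_{ca}$, so $\sum_cR_{ic}=0$.

### 5.3 The Mean Margin

Softmax sampling selects the largest $h_{ia}+\Gamma_{ia}$, where the $\Gamma_{ia}$ are independent standard Gumbel variables. A *trial* is a triple $(\xi,U,\Gamma)$. Unless stated otherwise, the training set is fixed and $\xi=\xi^\mu$ with $\mu$ uniform on $\mathcal S$. The event $\mathcal R$ of perfect retrieval satisfies $\mathbb P(\mathcal R\mid\mu)\ge\delta$.

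Call row $i$ *active* if $U_i\in[p,p+q]$. For such a row put $\theta_i=\theta(U_i)\in[p,p+q]$ and $s_{ij}=\mathbb I(U_j<\theta_i)$, and define
$$\ell_i(r)=\sum_{j\in J}\big(s_{ij}r(j,\xi_j)-\theta_i\bar r(j)\big)=\theta_i\,r[\xi]+\sum_{j\in J}(s_{ij}-\theta_i)\,r(j,\xi_j).\tag{14}$$
When the visible tokens are correct, $h_{ia}+\Gamma_{ia}=\rho_a\ell_i(r_a)+T_{ia}$, with
$$T_{ia}=b_i^a+\Gamma_{ia}+\theta_i\rho_a\sum_{j\in J}\bar r_a(j)+\sum_{j\in I}s_{ij}W_{ij}^{a,\xi_j}+\sum_{j\in J}s_{ij}w_a^\sharp(j,\xi_j).\tag{15}$$
The remainder $T$ can be arbitrarily large, but it has few parameters.

Let $K_i(c,a)$ be $(T_{ic}-T_{ia})/(\rho_c+\rho_a)$ clipped to $[-3B,3B]$. It is antisymmetric in $(c,a)$. For $c=\xi_i$, the normalized margin and its clipped version are
$$f_{ia}=\ell_i(r_{ca})+\frac{T_{ic}-T_{ia}}{\rho_c+\rho_a},\qquad G_{ia}=\ell_i(r_{ca})+K_i(c,a).$$
They satisfy
$$f_{ia}\ge0\ \text{ on }\mathcal R,\qquad G_{ia}\ge\min\big(f_{ia},\ \ell_i(r_{ca})+3B\big).\tag{16}$$
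We average over comparisons using
$$\mathsf A[X]=\frac1{q|I|}\sum_{i\text{ active}}\ \operatorname*{avg}_{a\ne\xi_i}X_{ia}.$$
The mean margin and its unmasked linear counterpart are
$$F=\mathsf A[G],\qquad Q(\xi)=\operatorname*{avg}_{i\in I}R_{i,\xi_i}[\xi].$$

### 5.4 Signal Against Noise

The set $\mathcal S$ depends on the data, so its patterns need not be independent. Appendix B shows that they nevertheless have a *shadow* $(\tilde\xi^\mu)_{\mu\in\mathcal S}$, a statistically typical dataset that differs from them in few tokens. Define its Hebbian arrays and their overlap with the weights by
$$H_{ia}(j,v)=\frac1Z\sum_{\mu\in\mathcal S}\Big(\mathbb I(\tilde\xi_i^\mu=a)-\frac1V\Big)k(\tilde\xi_j^\mu,v),\qquad \sigma=\operatorname*{avg}_{i\in I}\operatorname*{avg}_c\,\langle R_{ic},H_{ic}\rangle.\tag{17}$$

Appendix D proves four estimates. With high probability over the training set, they hold simultaneously for all $(W,b)$ and $\mathcal S$:
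$$\mathbb E\,|F-pQ(\xi)|=o(1),\tag{18}$$
$$\mathbb E\,Q(\xi)=\kappa\sigma+o(1),\tag{19}$$
$$\mathbb E[\mathbb I_{\mathcal R}F\mid\mu]\ge\eta\big(\tfrac13\mathbb P(\mathcal R\mid\mu)-C_t\eta\big)-\mathrm{err}_\mu,\tag{20}$$
$$\mathbb E\big[\mathbb I_{\mathcal R}\,(p\kappa'\sigma-F)_+\big]=o(1).\tag{21}$$
In Eq. (20), $\eta\in(0,1)$ is any fixed number and $C_t\ge1$ depends only on $t$. The symbol $\mathrm{err}_\mu$ denotes nonnegative errors whose average over $\mathcal S$ is $o(1)$.

Eq. (20) prevents the margin from degenerating. Eq. (21) supplies the sharp constant: a typical trial contains comparisons with fluctuations $(x,y,z)$ along the Hebbian directions, and a successful trial must survive them.

Take $\eta=\delta/(12C_t)$. Since $Q(\xi^\mu)$ does not depend on $(U,\Gamma)$, Eqs. (18), (20) and (21) imply
$$pQ(\xi^\mu)\ge\max\big(\eta/4,\ p\kappa'\sigma\big)-\mathrm{err}_\mu/\delta.$$
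Averaging and using Eq. (19) gives
$$p\kappa\sigma\ge\eta/4-o(1),\qquad p\kappa\sigma\ge p\kappa'\sigma-o(1).$$
For large $L$ these inequalities contradict Eq. (9). This proves Proposition 2 and Theorem 1. ∎

## 6. Conclusions

We determined the capacity of the LSM for perfect retrieval of uniform random patterns in random order, at a fixed masking rate and for vocabularies of at most polynomial size. The capacity is the same for one-step and step-by-step decoding. For binary patterns, the logarithm found by Elgorni and Lucibello (2026) cannot be removed by training.

We have not shown that the minimizer of the masked cross-entropy attains $M_c$, and it would be interesting to know in which regimes it does. The theorem also leaves out time-dependent weights, remasking, and orders chosen from the predictions of the model.

## Appendix A. Sparsity of the Repair

We prove Eq. (8). Condition on column $i$, with all token counts equal to $(1+o(1))M/V$. Given $\xi^\nu$, Bernstein's inequality shows that $|g_a^\nu|\le\log L$ with overwhelming probability. This proves the first claim.

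Fix an integer $d$ and distinct patterns $\nu_1,\dots,\nu_d$. By Hoeffding's inequality, with overwhelming probability,
$$\Big|\sum_{j\in J_1}k(\xi_j^{\nu_l},\xi_j^{\nu_{l'}})\Big|\le L^{2/3}V\qquad(l\ne l').$$
Condition on these patterns. Then $\sum_lg_a^{\nu_l}$ is $o(\Lambda)$ plus a sum of independent centered terms of size $O(\kappa/L)$ and total variance $d+o(1)$. By Eq. (7), all $d$ crosstalks exceed $r\Lambda$ with probability at most $L^{-dr^2+o(1)}$. The same bound holds for all being below $-r\Lambda$.

Apply this with $r=\sqrt\gamma+\eta$ to the at most $LV^2$ patterns with $\xi_i^\nu\ne a$. Apply it with $r=\eta$ to the at most $LV$ patterns with $\xi_i^\nu=a$. In each case, the number of nonzero corrections has $d$-th factorial moment at most $(L^{1-\eta^2+o(1)}V)^d$. It therefore exceeds $L^{1-\eta^2/2}V$ with probability at most $L^{-d\eta^2/2+o(1)}$. Since $d$ is arbitrary, the second claim follows.

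## Appendix B. Properties of the Training Set

Assume $M=\Theta(LV^2/\log L)$, as in Proposition 2. The following four properties hold with high probability. None of them refers to a particular choice of weights.

### B.1 Second Moments

**(P1)** *For every position $j$, token $v$, and centered additive function $f(\xi)=\sum_{j'\ne j}f_{j'}(\xi_{j'})$,*
$$\operatorname*{avg}_{\mu\le M}\ \mathbb I(\xi_j^\mu=v)f(\xi^\mu)^2\le\frac{C\log^2L}{V}\operatorname{Var}f,$$
*where centering and variance refer to uniform $\xi$.*

Encode the tokens by vectors in $\mathbb R^{V-1}$ with inner products $k(v,v')$, and concatenate them over $j'\ne j$. The resulting vector $\phi(\xi)$ has identity covariance, and its dimension and squared norm both equal $d=(L-1)(V-1)$. Each $f$ is a linear form in $\phi$.

We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, whose expectation has norm $u$. For $s\ge eu$, its norm exceeds $s$ with probability at most $d(eu/s)^{s/R}$.

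Apply this to $\sum_\mu\mathbb I(\xi_j^\mu=v)\phi(\xi^\mu)\phi(\xi^\mu)^\top$, with $R=d$, $u=M/V$ and $s=C(M/V)\log^2L$. For large $C$, a union bound over $(j,v)$ proves (P1).

### B.2 Outliers

**(P2)** *Take any $2V$ arrays $r$ with $\|r\|\le1$ and $|r|\le\beta$, and any $V$ arrays $H$ with $|H|\le L^{-1/2}\log L$. All but $O(M/\log^4L)$ training patterns satisfy, for all these arrays,*
$$|r[\xi]|\le B,\qquad |(r^2)[\xi]|\le\beta B,\qquad |(rH)[\xi]|\le BL^{-1/2}\log L.$$

Each of $r$, $r^2/\beta$ and $rH\sqrt L/\log L$ has norm at most $1$ and entries bounded by $\beta$. Round the entries of $r$ and $H$ toward zero to multiples of $L^{-3}$. This changes the three normalized sums by $o(1)$, and leaves $\exp(O(LV^2\log L))=\exp(O(M\log^2L))$ families.

For a fixed family and a uniform pattern, Bernstein's inequality shows that some normalized sum exceeds $B/2$ in absolute value with probability at most $e^{-B^2/10}$. This happens for at least $n$ patterns with probability at most $2^Me^{-nB^2/10}$. Take $n=\lceil CM\log^2L/B^2\rceil$ and sum over the families.

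### B.3 Statistics with Few Parameters

A *fresh* trial uses a uniform $\xi$, with all parameters held fixed. A *training* trial uses $\xi^\mu$ with $\mu$ uniform on $[M]$.

Let $N_0=L^{1-\zeta/3}V^2$. Call a family of statistics $X$ of a trial *simple* if it has the following form.

- It is indexed by at most $N_0$ real parameters and one discrete choice among at most $L^{N_0}$.
- For each trial and discrete choice, $X$ is an $L^{O(1)}$-Lipschitz function of $L^{O(1)}$ quantities.
- Each quantity is a ratio of bounded-degree polynomials in the real parameters, with positive denominator, clipped to a range of size $L^{O(1)}$.

**(P3)** *For a simple family and a threshold $s$ fixed in advance, all members satisfy*
$$\mathbb P_{\rm train}(|X|>s+2/L)\le\mathbb P_{\rm fresh}(|X|>s)+L^{-\zeta/7}.$$
*This holds simultaneously for polynomially many families.*

Round the quantities to a grid of mesh $L^{-O(1)}$, so that $X$ changes by at most $1/L$. Consider the event that the rounded statistic exceeds $s+1/L$ in absolute value. For each trial, it is determined by the signs of $L^{O(1)}$ polynomials of bounded degree.

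By Warren (1968), $n$ polynomials of bounded degree in $N$ variables have at most $(Cn)^N$ sign patterns. Our events therefore cut out at most $\exp(O(N_0\log L))$ subsets of any $M$ trials. By symmetrization, the expected largest difference between their empirical and true probabilities is
$$O\big(\sqrt{N_0\log L/M}\big)=O(L^{-\zeta/6}\log L).$$
Jensen's inequality preserves this bound when $U$ and $\Gamma$ are integrated out. Changing one pattern changes the resulting supremum by at most $1/M$. McDiarmid's inequality then gives (P3) with overwhelming probability.

### B.4 Shadows

Call a dataset $(\tilde\xi^\mu)$ of size $m$ *typical* if it satisfies (P1), with $m$ in place of $M$, and its arrays (17) satisfy
$$|H_{ia}|\le L^{-1/2}\log L,\qquad \langle H_{ia},H_{i'a'}\rangle_*=\mathbb I(i=i')\Big(\mathbb I(a=a')-\frac1V\Big)+O(L^{-\zeta}).\tag{22}$$
Here $\langle\cdot,\cdot\rangle_*$ ranges over $\langle\cdot,\cdot\rangle$ and all the products $\langle\cdot,\cdot\rangle_{\tilde\xi^\mu}$.

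An independent uniform dataset is typical with high probability. To check Eq. (22), put $\chi_{ia}^\mu=\mathbb I(\tilde\xi_i^\mu=a)-1/V$. Bernstein's inequality gives, with overwhelming probability,
$$\frac Vm\sum_\mu\chi_{ia}^\mu\chi_{i'a'}^\mu=\mathbb I(i=i')\Big(\mathbb I(a=a')-\frac1V\Big)+O(L^{-1/3}).$$
Condition on the columns in $I$. The mean of $H_{ia}(j,v)H_{i'a'}(j,v)$ is then $1/L$ times the left side. Each entry of $H_{ia}$ is a sum of independent centered terms of size $O(\kappa/L)$, so Bernstein's inequality gives the entrywise bound.

For fixed tokens $v_j$, the products $H_{ia}(j,v_j)H_{i'a'}(j,v_j)$ are independent over $j\in J$. Truncate them at $\log^2L/L$, which changes their means by $L^{-\omega(1)}$. By Hoeffding's inequality, their sum is within $O(L^{-1/3})$ of its mean with overwhelming probability.

Since $|J|/L=1-O(L^{-\zeta})$, averaging over the choices $v_j\equiv v$ proves the claim for $\langle\cdot,\cdot\rangle$. For $\langle\cdot,\cdot\rangle_{\tilde\xi^\mu}$, delete the term $\mu$ from Eq. (17) and condition on $\tilde\xi^\mu$. The deletion changes the product by $O(\kappa L^{-1/2}\log L)$.

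**(P4)** *Every set of $m$ training patterns differs from a typical dataset in at most $m\sqrt L\log L$ tokens.*

This is a blowing-up argument in the sense of Ahlswede et al. (1976). For a fixed set of indices, the Hamming distance to the typical datasets is a $1$-Lipschitz function of $mL$ independent tokens. It vanishes with probability at least $1/2$. McDiarmid's inequality bounds its mean by $\sqrt{mL}$, and bounds the probability that it exceeds $m\sqrt L\log L$ by $e^{-m\log^2L}$. A union bound over at most $2^M$ sets proves (P4).

The shadow of $\mathcal S$ is any such typical dataset. Call $\mu$ *close* if $\xi^\mu$ and $\tilde\xi^\mu$ differ in at most $L^{0.51}$ positions. All but a negligible fraction of $\mathcal S$ are close. For close $\mu$, the entrywise bound on $H$ shows that Eq. (22) also holds for $\langle\cdot,\cdot\rangle_{\xi^\mu}$.

## Appendix C. A Covering Lemma

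A mixture of sufficiently many nearly orthogonal tilts of a product measure resembles the original measure. This is the soft-covering principle of Wyner (1975). We need a version that also follows the shift of an observable under each tilt. The proof uses a second moment truncated at two levels, as is customary for the generalized random energy model of Derrida (1985).

Let $X=(X_j)_{j\in J}$ have independent coordinates. An *additive variable* is a sum of centered functions of single coordinates. It is *flat* if its summands are $O(L^{-2/5})$ and its variance is $O(\log L)$. For flat $Y$, put $\mathcal E(Y)=\exp(Y-\frac12\operatorname{Var}Y)$.

Call $G=\ell+K$ *tame* if the following hold.

- The variable $\ell$ is additive, with summands bounded by $1$ and variance at most $2$.
- We have $|K|\le\log^{O(1)}L$.
- There are sets $E_j$ with $\sum_j\mathbb P(X_j\in E_j)=O(L^{1/5})$ such that $K$ is unchanged when $X_j$ moves between two values outside $E_j$.

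Consider $Y_e=A_e+A_e'$, with both terms flat. A pair $(e,f)$ is *far* if all four covariances between $\{A_e,A'_e\}$ and $\{A_f,A'_f\}$ are negligible. A pair that is not far is a *sibling pair* if $A_e=A_f$ and $A_e,A'_e,A'_f$ have negligible pairwise covariances.

**Lemma 3.** *Let the weights $\pi_e\ge0$ have sum $O(1)$, and let $G_e=\ell_e+K_e$ be tame. Suppose that, for constants $d_1,d_2\ge0$,*
$$\operatorname{Var}A_e\le(2d_1+o(1))\log L,\qquad \operatorname{Var}Y_e\le(2d_2+o(1))\log L.$$
*Suppose also that, for some fixed $\eta>0$, the sibling pairs have $\pi\otimes\pi$-mass at most $L^{-d_1-\eta}$, and the other pairs that are not far have mass at most $L^{-d_2-\eta}$. Then*
$$\mathbb E\,\Big|\sum_e\pi_e\Big(\lambda_eG_e-G_e-\operatorname{Cov}(\ell_e,Y_e)\Big)\Big|$$
*is negligible, both for $\lambda_e=\mathcal E(Y_e)$ and for $\lambda_e=\min(\mathcal E(Y_e),L^{d_2+\zeta})$.*

*Proof.* We begin with a single flat $Y$. A Taylor expansion in each coordinate gives $\mathbb E\,\mathcal E(Y)=1+O(L^{-2/5}\log L)$. Let $\mathbb P_Y$ be the product measure with density proportional to $e^Y$. Each of its marginal densities is $1+O(L^{-2/5})$.

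Couple $X$ with $X'\sim\mathbb P_Y$ by independent maximal couplings of the coordinates. On the event $X_j\ne X'_j$, the sub-probability laws of $X_j$ and $X'_j$ are each at most $O(L^{-2/5})$ times the law of $X_j$. For tame $G$ it follows that
$$\mathbb P\big(K(X')\ne K(X)\big)=O(L^{-1/5}),\qquad \operatorname{Var}\big(\ell(X')-\ell(X)\big)=O(L^{-2/5}).$$
The same expansion, with Cauchy–Schwarz, gives $\mathbb E\,\ell(X')=\operatorname{Cov}(\ell,Y)+O(L^{-2/5}\sqrt{\log L})$. Therefore
$$\big\|G(X')-G(X)-\operatorname{Cov}(\ell,Y)\big\|_2\quad\text{is negligible.}\tag{23}$$
Under $\mathbb P_Y$, the variable $\ell$ is still a sum of bounded independent terms with variance $O(1)$. Hence the fourth moment of $G$ is $\log^{O(1)}L$.

For flat $A$ and $0\le s\le1$,
$$\mathbb E_Ye^{sA}=(1+o(1))\exp\big(s\operatorname{Cov}(A,Y)+\tfrac{s^2}2\operatorname{Var}A\big).$$
Taking $s=\log^{-1/2}L$ shows that $A>\operatorname{Cov}(A,Y)+\frac12\log^{3/4}L$ has negligible $\mathbb P_Y$-probability. Consequently the event
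$$\Omega_e=\big\{Y_e\le\operatorname{Var}Y_e+\log^{3/4}L,\ \ A_e\le\operatorname{Cov}(A_e,Y_e)+\log^{3/4}L\big\}$$
fails with negligible probability under $\mathbb P_{Y_e}$. The same holds under $\mathbb P_{Y_e+Y_f}$ when $(e,f)$ is far.

On $\Omega_e$ we have $\mathcal E(Y_e)\le L^{d_2+o(1)}$, so the two choices of $\lambda_e$ agree there. By Cauchy–Schwarz under $\mathbb P_{Y_e}$, either may be replaced by $\mathbb I_{\Omega_e}\mathcal E(Y_e)$ at negligible cost. Put
$$m_{ef}=\operatorname{Cov}(\ell_e,Y_f),\qquad \hat G_e=G_e+m_{ee},\qquad \Delta_e=\mathbb I_{\Omega_e}\mathcal E(Y_e)G_e-\hat G_e.$$
It remains to show that $\sum_{e,f}\pi_e\pi_f\,\mathbb E\Delta_e\Delta_f$ is negligible.

*Far pairs.* Here $\mathcal E(Y_e)\mathcal E(Y_f)$ equals $\mathcal E(Y_e+Y_f)$ up to a negligible relative error. Expand $\mathbb E\Delta_e\Delta_f$, remove the indicators under the corresponding tilts, and apply Eq. (23). Up to negligible errors, the result is
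$$\mathbb E\Big[(\hat G_e+m_{ef})(\hat G_f+m_{fe})-\hat G_e(\hat G_f+m_{fe})-(\hat G_e+m_{ef})\hat G_f+\hat G_e\hat G_f\Big]=m_{ef}m_{fe}.$$
We have $|m_{fe}|=O(\sqrt{\log L})$. Cauchy–Schwarz, applied to $\ell_e$ and $\sum_f\pm\pi_fY_f$, gives
$$\sum_f\pi_f|m_{ef}|\le\Big(2\sum_{f,f'}\pi_f\pi_{f'}|\operatorname{Cov}(Y_f,Y_{f'})|\Big)^{1/2}.\tag{24}$$
This is negligible, because the pairs that are not far have negligible mass.

*Other pairs.* Terms of $\mathbb E\Delta_e\Delta_f$ with at most one exponential are $\log^{O(1)}L$. The term with two exponentials is at most $L^{d_2+o(1)}$ in absolute value, by the bound on $\mathcal E(Y_e)$ on $\Omega_e$.

For siblings we have the sharper factorization
$$\mathcal E(Y_e)\mathcal E(Y_f)=(1+o(1))\,\mathcal E(A_e)\,\mathcal E(A_e+A'_e+A'_f).$$
Since $\mathcal E(A_e)\le L^{d_1+o(1)}$ on $\Omega_e$, their term is at most $L^{d_1+o(1)}$. The mass assumptions bound the total contribution by $L^{-\eta+o(1)}$. ∎

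## Appendix D. Estimates on the Mean Margin

We fix a training set satisfying (P1)–(P4), with (P3) applied to the families specified below. Restricting a nonnegative average from $[M]$ to $\mathcal S$ increases it by a factor of at most $M/m=O(1)$. In any expression involving row $i$, we write $c=\xi_i$ unless $c$ is a summation index.

### D.1 Moment Bounds

Let $u_1,\dots,u_V$ be arrays with norms and entries bounded by $1$. Apply (P1) at position $i$ to $u_v[\xi]$ and $(u_v^2)[\xi]$, sum over $v$, and use Eq. (14). This gives
$$\mathbb E\,u_{\xi_i}[\xi]^2+\mathbb E\,\langle u_{\xi_i},u_{\xi_i}\rangle_\xi+\mathbb E\big[\ell_i(u_{\xi_i})^2\mid i\text{ active}\big]=O(\log^2L).\tag{25}$$
In particular, $\mathbb E\,\mathsf A[\ell_i(r_{ca})^2]=O(\log^2L)$.

Next fix $(j,v)\in J\times[V]$. Since $\sum_cR_{ic}=0$, the function $\operatorname{avg}_iR_{i,\xi_i}(j,v)$ is centered and additive. Its variance is $|I|^{-2}\sum_i\operatorname{avg}_cR_{ic}(j,v)^2$. Applying (P1) at position $j$ and summing over $(j,v)$ gives
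$$\mathbb E\sum_{j\in J}\Big(\operatorname*{avg}_{i\in I}R_{i,\xi_i}(j,\xi_j)\Big)^2=O\Big(\frac{\log^2L}{|I|}\Big).\tag{26}$$
Both bounds also hold for the shadow. Eq. (26) also holds for the centered arrays $R^\circ_{ic}=R_{ic}-\bar R_{ic}$.

### D.2 Averaging over the Correct Tokens

For arbitrary functions $d_i:[V]\to[-B,B]$, we claim that
$$\mathbb E\,\big|\mathsf A[K]\big|\quad\text{and}\quad\mathbb E\,\Big|\mathsf A[d_i(\xi_i)]-\operatorname*{avg}_{i,v}d_i(v)\Big|\quad\text{are negligible.}\tag{27}$$

Partition $I$ into groups $I'$ of size $\Theta(L^{\zeta/2})$. It suffices to prove the claim with each $I'$ in place of $I$ in the averages.

Consider first a fresh trial, and let $\psi_i=\operatorname{avg}_{a\ne\xi_i}K_i(\xi_i,a)$. The matrix $K_i(\cdot,\cdot)$ involves only tokens with $U_j<U_i$. By antisymmetry, $\psi_i$ has mean zero over $\xi_i$. If $U_{i'}<U_i$, then $\psi_{i'}$ does not involve $\xi_i$. The variables $\psi_i$ are therefore orthogonal given $U$. For the second statistic, the variables $\mathbb I(i\text{ active})d_i(\xi_i)/q$ are independent and have means $\operatorname{avg}_vd_i(v)$.

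Both statistics thus have fresh second moment $O(B^2/(q|I'|))=L^{-\zeta/2+o(1)}$. They exceed $L^{-\zeta/8}$ in absolute value with probability at most $L^{-\zeta/4+o(1)}$.

Both families are simple. By Eqs. (13) and (15), all the $\rho_a$ and $T_{ia}$ of one row are specified by $O(|I|V^2)$ real parameters and a choice of supports among $\exp(O(V^2L^{1/5}\log L))$. Here each sum $\rho_a\sum_j\bar r_a(j)$ counts as one parameter. A group therefore needs $O(L^{1-\zeta/2}V^2)$ real parameters.

Property (P3) transfers the probability bound to training trials. Since both statistics are $O(B/q)=L^{o(1)}$, Eq. (27) follows.

### D.3 Proof of Eq. (18)

By Eq. (27), we may discard $\mathsf A[K]$ from $F$. What remains is
$$\frac1{q|I|}\sum_{i\text{ active}}\ell_i(R_{i,\xi_i}).$$
Replace each summand by
$$\ell_i^0=p\,R_{i,\xi_i}[\xi]+\sum_{j\in J}\big(\mathbb I(U_j<p)-p\big)R_{i,\xi_i}(j,\xi_j).$$
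Since $0\le\theta_i-p\le q$, Eq. (25) bounds the expected total error by $O(\sqrt q\log L)$.

The variables $\ell_i^0$ are independent of which rows are active. We may therefore replace their normalized sum over active rows by $\operatorname{avg}_{i\in I}\ell_i^0$, with mean square error $O(\log^2L/(q|I|))$. By Eq. (26), this average differs from $pQ(\xi)$ by a term with second moment $O(\log^2L/|I|)$.

### D.4 Proof of Eq. (19)

For any array $r$, Eq. (17) gives
$$\langle r,H_{ic}\rangle=\frac1Z\sum_{\mu\in\mathcal S}\Big(\mathbb I(\tilde\xi_i^\mu=c)-\frac1V\Big)r[\tilde\xi^\mu].$$
Using $\sum_cR_{ic}=0$ and $VZ/m=\kappa$, we obtain the exact identity $\operatorname{avg}_\mu Q(\tilde\xi^\mu)=\kappa\sigma$.

It remains to compare each pattern with its shadow. By Eq. (25) and Cauchy–Schwarz, patterns that are not close contribute negligibly. For a close pattern, let $\mathcal D$ be the set of differing positions. In
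$$Q(\xi)=\frac1{|I|}\sum_{i\in I}\sum_{j\in J}R^\circ_{i,\xi_i}(j,\xi_j),$$
only terms with $i\in\mathcal D$ or $j\in\mathcal D$ change. By inclusion–exclusion and Cauchy–Schwarz, their sum is at most
$$\Big(\frac{|\mathcal D|}{|I|}\operatorname*{avg}_iR_{i,\xi_i}[\xi]^2\Big)^{1/2}+\Big(|\mathcal D|\sum_j\big(\operatorname*{avg}_iR^\circ_{i,\xi_i}(j,\xi_j)\big)^2\Big)^{1/2}+\frac{2\beta|\mathcal D|^2}{|I|}$$
in absolute value. The same bound holds at $\tilde\xi$. Since $|\mathcal D|\le L^{0.51}$, the first two terms have negligible mean by Eqs. (25) and (26). The third is $O(L^{-0.08+\zeta})$.

### D.5 Proof of Eq. (20)

Take $(c,a)\in\mathcal P_i$, and put $u=(w_c-w_a)/(\rho_c+\rho_a)$ and $\hat u=\min(u^2,\beta^2)$. Eq. (12) gives $N(u)\ge1/2$. By Eq. (11),
$$S:=\sum_j\operatorname*{avg}_v\hat u(j,v)\ge\tfrac14.$$
Also $\|\hat u\|^2\le\beta^2S$. By (P1) and Chebyshev's inequality,
$$\mathbb P\Big(\xi_i=c,\ \sum_j\hat u(j,\xi_j)<\tfrac18\Big)=O(\beta^2\log^2L/V).$$
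Comparisons of this exceptional kind therefore have negligible expected weight in $\mathsf A$.

For the others we use the Kolmogorov–Rogozin inequality (Rogozin, 1961) in the following form. If the $s_j$ are independent Bernoulli variables with mean $\theta$, and $\eta\ge\beta$, then $\sum_js_ju_j$ lies in any given interval of length $\eta$ with probability at most
$$C\eta\Big(\min(\theta,1-\theta)\sum_j\min(u_j^2,\beta^2)\Big)^{-1/2}.$$
Given $\xi$, $(U_j)_{j\in I}$ and $\Gamma$, the margin $f_{ia}$ is a constant plus $\sum_{j\in J}s_{ij}u(j,\xi_j)$. Hence the conditional probability that $0\le f_{ia}\le\eta$ is at most $C_t\eta$.

By Eq. (16),
$$\mathbb I_{\mathcal R}F\ge\eta\,\mathbb I_{\mathcal R}\,\mathsf A[\mathbb I_{\mathcal P_i}]-\eta\,\mathsf A\big[\mathbb I_{\mathcal P_i}\mathbb I(0\le f_{ia}\le\eta)\big]-\mathsf A\big[(\ell_i(r_{ca})+2B)_-\big].$$
Eq. (27) shows that $\mathsf A[\mathbb I_{\mathcal P_i}]\ge1/3$, up to an error of negligible mean absolute value. The second average has conditional mean at most $C_t\eta+\mathrm{err}_\mu$. The last has mean at most $\mathbb E\,\mathsf A[\ell_i(r_{ca})^2]/B=o(1)$. Taking expectations given $\mu$ proves Eq. (20).

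### D.6 Proof of Eq. (21)

We apply Lemma 3 twice. The first application selects wrong tokens with crosstalk $x$. The second selects, among them, comparisons with mask noise $(y,z)$. The corresponding shifts of the margin are
$$D'_{ia}=px\Lambda\,\langle r_{ca},H_{ia}\rangle,\qquad D_{ia}=\sqrt{pt}\,\Lambda\,\langle r_{ca},\,yH_{ia}-zH_{ic}\rangle.$$
Both are $O(\Lambda)$ and depend on the trial only through $c=\xi_i$.

Averaged over $i$ and over pairs $c\ne a$, the product $\langle r_{ca},H_{ic}\rangle$ equals $\sigma$. By antisymmetry, $\langle r_{ca},H_{ia}\rangle$ averages to $-\sigma$. Eqs. (9) and (27) therefore give
$$\mathbb E\,\big|\mathsf A[D+D']+p\kappa'\sigma\big|=o(1).\tag{28}$$

**Selecting the crosstalk.** Put
$$\lambda_{ia}=\min\Big(\exp\big(x\Lambda H_{ia}[\xi]-\tfrac12x^2\Lambda^2\|H_{ia}\|^2\big),\ L^{x^2+\zeta}\Big).$$
If $\gamma>0$, partition $[V]$ into blocks $\mathcal B$ of size $\Theta(L^{\gamma-\zeta})$. If $\gamma=0$, use the single block $[V]$. Write $\sum'$ for $|\mathcal B|^{-1}\sum_{a\in\mathcal B\setminus\{c\}}$, and define
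$$\Delta={\sum}'\big((\lambda_{ia}-1)(G_{ia}+D_{ia})-D'_{ia}\big),\qquad \Delta_1={\sum}'(\lambda_{ia}-1).$$
We claim that, given that $i$ is active, both quantities are negligible outside an event of negligible probability. If $\gamma=0$ they vanish, so assume $\gamma>0$.

The array $r_c$ of the correct token may be fitted to the pattern, so we separate its contribution:
$$G_{ia}+D_{ia}=\omega_{ca}\ell_i(r_c)+G'_a,\qquad G'_a=-\omega_{ac}\ell_i(r_a)+K_i(c,a)+D_{ia}.$$
Set
$$\Delta_2={\sum}'(\lambda_{ia}-1)\omega_{ca},\qquad \Delta_3={\sum}'\big((\lambda_{ia}-1)G'_a+\theta_ix\Lambda\,\omega_{ac}\langle r_a,H_{ia}\rangle\big).$$

In a fresh trial, condition on $(\xi_j,U_j)_{j\in I}$ and $\Gamma$. Apply Lemma 3 with $X_j=(\xi_j,U_j)$, $A_a=0$, $Y_a=x\Lambda H_{ia}[\xi]$ and $\pi_a=1/|\mathcal B|$. By Eq. (22), the $Y_a$ are flat and distinct indices are far. The diagonal has mass $O(L^{-\gamma+\zeta})$, which suffices for $d_2=x^2$ by Eq. (10).

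Constants such as $1$ and $\omega_{ca}$ are tame. So is $G'_a$ by Eq. (13), with $E_j$ the set where $(j,\xi_j)$ lies in the support of $w_c^\sharp$ or $w_a^\sharp$. Finally,
$$\operatorname{Cov}(\ell_i(r_a),Y_a)=\theta_ix\Lambda\langle r_a,H_{ia}\rangle.$$
Hence $\Delta_1,\Delta_2,\Delta_3$ have negligible mean absolute value in a fresh trial.

Multiplied by $\mathbb I(i\text{ active})$, these three statistics belong to simple families. Their parameters are:

- the arrays $r_a$ and $H_{ia}$ for $a\in\mathcal B$ only;
- the parameters of the $\rho_a$ and $T_{ia}$ counted in Section D.2;
- the $O(V^2)$ possible values of $D_{ia}$, treated as free numbers.

The total is at most $L^{1-\zeta+o(1)}V^2$. Since $L^{-\zeta/7}/q$ is negligible, Markov's inequality and (P3) apply conditionally on activity. Thus, in a training trial, all three statistics are negligible outside an event of negligible probability.

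By the definitions,
$$\Delta=\Delta_2\,\ell_i(r_c)+\Delta_3-px\Lambda{\sum}'\omega_{ca}\langle r_c,H_{ia}\rangle+O(q\Lambda).$$
The factor $\ell_i(r_c)$ is controlled by Eq. (25). As in Eq. (24),
$${\sum}'|\langle r_c,H_{ia}\rangle|\le\Big(\operatorname*{avg}_{a,a'\in\mathcal B}|\langle H_{ia},H_{ia'}\rangle|\Big)^{1/2},$$
which is negligible by Eq. (22). This proves the claim.

**Discarding exceptional blocks.** Call $(i,\mathcal B)$ *good* for $\mu$ if the following hold:

- $\mu$ is close;
- $\Delta_1\le1$;
- $\xi^\mu$ satisfies the bounds of (P2) for the arrays $r_a$, $\beta\,\mathbb I(w_a^\sharp\ne0)$ and $H_{ia}$ of row $i$.

This depends on $\mu$ but not on $(U,\Gamma)$, and fails with probability $O(\log^{-4}L)$.

For a good block and every $a\ne c$, we have $|r_{ca}[\xi]|\le B$ and $\langle r_{ca},r_{ca}\rangle_\xi\le2$. Moreover, $\xi$ meets the support of each $w^\sharp$ of that row in at most $\beta^{-2}+B/\beta\le2L^{1/5}$ positions. Given $\mu$ and $U_i$, Eq. (14) and Bernstein's inequality yield
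$$\mathbb P\big(|\ell_i(r_{ca})|>3B\big)\le e^{-B^2/2},\tag{29}$$
while $|\ell_i(r_{ca})|\le L$ always.

It follows that $\mathbb I_{\rm good}\Delta$ has second moment $O(B^2)$, given that $i$ is active. Together with the claim, this makes its mean absolute value negligible.

By Eq. (25) and Cauchy–Schwarz, the blocks that are not good contribute at most
$$O(\log^{-2}L)\cdot O(\log L)+O(\log^{-4}L)\cdot O(B)=o(1)$$
to $\mathbb E\,\mathsf A[|G|+|D|+|D'|]$. Define
$$F^*=\mathsf A\big[\mathbb I_{\rm good}\,\lambda\,(G+D)\big].$$
Combining these bounds with Eq. (28) gives
$$\mathbb E\,|F^*-F+p\kappa'\sigma|=o(1).\tag{30}$$

**Selecting the mask noise.** Condition on $\mu$, $(U_j)_{j\in I}$ and $\Gamma$. Since $F^*$ is polynomially bounded, we may ignore events of probability $L^{-\omega(1)}$. In particular, we may assume that at most $2q|I|$ rows are active.

Apply Lemma 3 with $X_j=U_j$. The indices are the pairs $e=(i,a)$ with $i$ active and $a\ne\xi_i$ in a good block. Writing $\varphi_j=(\mathbb I(U_j<p)-p)/\sqrt{pt}$, take
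$$\pi_e=\frac{\lambda_{ia}}{q|I|(V-1)},\qquad A_e=-z\Lambda\sum_{j\in J}H_{ic}(j,\xi_j)\varphi_j,\qquad A'_e=y\Lambda\sum_{j\in J}H_{ia}(j,\xi_j)\varphi_j.$$
Each row has $\pi$-mass $O(1/(q|I|))$, so the total mass is $O(1)$. Since $\mu$ is close, Eq. (22) holds for $\langle\cdot,\cdot\rangle_\xi$. It shows that $A_e$ and $A'_e$ are flat and that
$$\operatorname{Var}A_e\le z^2\Lambda^2+o(1),\qquad \operatorname{Var}Y_e=\Big(y^2+z^2-\frac{(y-z)^2}V\Big)\Lambda^2+o(1).$$
We may thus take $d_1=z^2$ and $d_2=y^2+z^2$. Pairs in different rows are far, and pairs in the same row have mass at most $L^{-1+\zeta+o(1)}$. There are two cases.

- If $\gamma=0$, this mass is small enough because $y^2+z^2<1-2\zeta$.
- If $\gamma>0$, then $1/V$ is negligible, so distinct indices in the same row are siblings. Their mass is small enough because $z^2<1-2\zeta$. The diagonal has mass $O(\max_e\pi_e)\le L^{x^2-1-\gamma+2\zeta+o(1)}$, which is small enough by the middle inequality of Eq. (10).

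The variables $G_{ia}$ are tame by the bounds for good blocks. Their additive part is the last sum in Eq. (14). We take $E_j=[0,1]$ at the positions where $\xi$ meets the support of $w_c^\sharp$ or $w_a^\sharp$, and $E_j=\emptyset$ elsewhere. The covariance of the additive part with $Y_e$ is
$$\frac{p(1-\theta_i)}{\sqrt{pt}}\,\Lambda\,\langle r_{ca},\,yH_{ia}-zH_{ic}\rangle_\xi.$$
By (P2) and $\theta_i=p+O(q)$, this differs negligibly from $D_{ia}$. Lemma 3 therefore gives
$$\mathbb E\,\Big|F^*-\sum_e\pi_e\,\mathcal E(Y_e)\,G_{ia}\Big|=o(1).$$

By Eqs. (16) and (29), every $G_{ia}$ in this sum is nonnegative on $\mathcal R$, outside an event of probability $L^{-\omega(1)}$. Hence $\mathbb E[\mathbb I_{\mathcal R}(F^*)_-]=o(1)$. Together with Eq. (30), this proves Eq. (21). ∎
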